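# DECOMPOSE-THEN-OPTIMIZE: A SHORT PROOF THAT THE LIMIT OF THE AUGMENTED LAGRANGIAN ITERATION IS OPTIMAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cocquet, Gander and Vieira proposed an augmented Lagrangian domain decomposition method for the linear quadratic control of the Poisson equation. Their main theorem, stated for two subdomains, says that if the controls converge, then their limit is optimal and the multipliers converge weakly to the associated Lagrange multiplier. We give a short, self-contained proof under the same hypotheses. Using the multiplier itself as an interface control gives the one estimate that is needed, and a Cauchy sequence argument replaces the closed range theorem, asymptotic KKT conditions and weak compactness. The proof shows in addition that the multipliers converge in norm. It also applies to a rectangle cut into any number of strips.

**Key words.** Domain decomposition, Optimal control, Augmented Lagrangian, Neumann-to-Dirichlet map

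**MSC codes.** 49M27, 65N55

## 1. Introduction.

A parallel solver for the optimal control problem

$$
\min_{y,u}\ \mathcal J(y,u):=\tfrac12\|y-y_{\rm target}\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2
\quad\text{s.t.}\quad -\Delta y=f+u,\quad y\in H_0^1(\Omega), \tag{1.1}
$$

with $\alpha>0$ and $u,f,y_{\rm target}\in L^2(\Omega)$, can be derived in two ways. One can apply domain decomposition (DD) to the optimality system, or one can split the state equation first and leave the transmission conditions to an optimization algorithm. The second route, called *decompose-then-optimize*, is in the spirit of the FETI method [6]. Cocquet, Gander and Vieira [4] followed it with the augmented Lagrangian method of Hestenes [8] and Powell [12], treating the interface flux as an extra control and the continuity of the state as a constraint. See [3] for related work on the Poisson problem, and [7] for parabolic control.

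The main theorem of [4], Proposition 3.6 there, identifies the limit of this iteration, when it exists, with the optimal solution. Its proof, the only one we know of, has three stages.

1. The adjoint of the linearized constraint is shown to be injective with closed range, by means of Weyl's lemma, estimates of normal traces and weakly convergent subsequences [4, Appendix A].
2. The closed range theorem gives a constraint qualification, and from it a bound on the multipliers [4, Theorem 3.2 and Lemma 3.4].
3. Asymptotic KKT conditions in the sense of [9] are verified, and weak compactness produces a multiplier [4, Propositions 3.5 and 3.6].

We reach the conclusion directly. The multiplier and the interface control belong to the same space, so the multiplier can be used as a control. Two choices of test function then give an estimate that replaces the first two stages. Applied to differences, this estimate shows that the trial multipliers form a Cauchy sequence, so no subsequence has to be extracted. One identity then gives both feasibility and the convergence of the actual multipliers. This last step also covers the iterations at which the algorithm keeps the multiplier unchanged, whereas the proof of [4, Proposition 3.5] uses the update formula at every iteration.

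The underlying ideas are classical. Our estimate expresses the coercivity of a sum of Neumann-to-Dirichlet maps, which is the continuous FETI operator, see [2, 6, 13]. Solving a Neumann problem with the multiplier as datum goes back to the inf-sup arguments of Babuška [1] and Raviart and Thomas [14]. The parameter updates are of the type studied by Conn, Gould and Toint [5], see [10] for Hilbert spaces. From that analysis we borrow the treatment of the tolerances and the idea of studying the trial multipliers first. Our contribution is to combine these ideas into a short proof, which relies only on the Poincaré inequality, standard properties of traces and the Riesz representation theorem.

Section 2 sets up the decomposed problem and the algorithm. Section 3 contains the proof, followed by remarks on its by-products, and Section 4 concludes.

**Notations.** We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$ and $\|\cdot\|_\Gamma$ for the $L^2$ norm on the interface $\Gamma$. We set $\mathcal V:=H^{1/2}_{00}(\Gamma)$, the space of functions on $\Gamma$ whose extension by zero to the subdomain boundary is in $H^{1/2}$. Its dual is $\mathcal V^*=H^{-1/2}(\Gamma)$. The embeddings $\mathcal V\subset L^2(\Gamma)\subset\mathcal V^*$ are continuous, and the pairing $\langle\cdot,\cdot\rangle$ of $\mathcal V^*$ with $\mathcal V$ extends the scalar product of $L^2(\Gamma)$.

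## 2. The decomposed problem and the augmented Lagrangian algorithm.

We work in the setting of [4, Section 3], written in weak form. The bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\ge1$, is split by an interface $\Gamma$ into two non-overlapping Lipschitz subdomains $\Omega_1,\Omega_2$. Each $\partial\Omega_i\cap\partial\Omega$ has positive surface measure, so that the subdomain problems are well posed. Let

$$
\mathcal W:=\{v=(v_1,v_2):\ v_i\in H^1(\Omega_i),\ v_i=0\text{ on }\partial\Omega_i\cap\partial\Omega\},
\qquad a(v,w):=\sum_{i=1}^2\int_{\Omega_i}\nabla v_i\cdot\nabla w_i .
$$

We use two textbook facts, see e.g. [11, Chapter 3] and [13, Chapter 1].

**(P)** *Poincaré inequality.* With the scalar product $a$, the space $\mathcal W$ is a Hilbert space, continuously embedded in $L^2(\Omega)$.

**(T)** *Trace theorem.* The jump $[v]:=v_1|_\Gamma-v_2|_\Gamma$ is a bounded linear map $\mathcal W\to\mathcal V$ with kernel $H_0^1(\Omega)$. There is a bounded linear map $E:\mathcal V\to\mathcal W$ with $[E\varphi]=\varphi$.

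To obtain $E\varphi$, extend $\varphi$ by zero to $\partial\Omega_1$, apply a bounded right inverse of the trace map $H^1(\Omega_1)\to H^{1/2}(\partial\Omega_1)$, and take zero in $\Omega_2$.

A control is a pair $x=(u,g)\in\mathcal U:=L^2(\Omega)\times\mathcal V^*$. Its state solves $-\Delta y_i=f+u$ in $\Omega_i$, with $\partial_{\mathbf n_i}y_i=(-1)^{i+1}g$ on $\Gamma$. In other words, $y(x)$ is the unique element of $\mathcal W$ such that

$$
a(y(x),v)=(f+u,v)+\langle g,[v]\rangle\qquad\forall v\in\mathcal W. \tag{2.1}
$$

The map $x\mapsto y(x)$ is affine and continuous. The decomposed problem is

$$
\min_{x\in\mathcal U}\ \widehat{\mathcal J}(x):=\mathcal J(y(x),u)\quad\text{s.t.}\quad c(x):=[y(x)]=0. \tag{2.2}
$$

The map $x\mapsto(y(x),u)$ is a bijection from the feasible set of (2.2) onto that of (1.1). Indeed, if $c(x)=0$, then $y(x)\in H_0^1(\Omega)$, and (2.1) with $v\in H_0^1(\Omega)$ is the state equation of (1.1). Conversely, let $(y,u)$ be feasible for (1.1). Taking $v=E\varphi$ in (2.1) forces $\langle g,\varphi\rangle=a(y,E\varphi)-(f+u,E\varphi)$. With this $g$, equation (2.1) holds for all $v$, because $v-E[v]\in H_0^1(\Omega)$.

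Let $B:\mathcal U\to\mathcal V$ be the linear part of $c$, and let $B^*:\mathcal V^*\to\mathcal U^*$ be its adjoint. These operators are called $M^*$ and $M$ in [4]. The augmented cost and its derivative are

$$
\begin{aligned}
\widehat{\mathcal J}^+(x;\lambda,\rho)&:=\widehat{\mathcal J}(x)+\langle\lambda,c(x)\rangle+\tfrac\rho2\|c(x)\|_\Gamma^2,\\
\partial_x\widehat{\mathcal J}^+(x;\lambda,\rho)&=\widehat{\mathcal J}'(x)+B^*\big(\lambda+\rho\,c(x)\big).
\end{aligned} \tag{2.3}
$$

**Algorithm 2.1** ([4, Algorithm 2.1]). Choose $\lambda^0\in\mathcal V^*$, $\rho^0>1$, $\tau>1$ and $\omega^0,\eta^0\in(0,1)$. For $k=0,1,2,\dots$:

1. Find $x^k\in\mathcal U$ with $\|\partial_x\widehat{\mathcal J}^+(x^k;\lambda^k,\rho^k)\|_{\mathcal U^*}\le\omega^k$, and define the *trial multiplier* $\mu^k:=\lambda^k+\rho^kc(x^k)$.
2. If $\|c(x^k)\|_\Gamma^2\le\eta^k$, make a *multiplier step*:
$$\lambda^{k+1}=\mu^k,\quad\rho^{k+1}=\rho^k,\quad\omega^{k+1}=\omega^k/\rho^k,\quad\eta^{k+1}=(\rho^k)^{-1/2}\omega^k.$$
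3. Otherwise, make a *penalty step*:
$$\lambda^{k+1}=\lambda^k,\quad\rho^{k+1}=\tau\rho^k,\quad\omega^{k+1}=1/\rho^{k+1},\quad\eta^{k+1}=(\rho^{k+1})^{-1/2}.$$

We have left out the outer stopping test, since the theorem concerns infinite sequences of iterates.

## 3. Convergence analysis.

### 3.1. The multiplier as an interface control.

**Lemma 3.1.** *Let $C:=\|E\|^2$. For every $\mu\in\mathcal V^*$,*

$$
\|\mu\|_{\mathcal V^*}^2\le C\,\langle\mu,B(0,\mu)\rangle,\qquad\text{and hence}\qquad\|\mu\|_{\mathcal V^*}\le C\,\|B^*\mu\|_{\mathcal U^*}. \tag{3.1}
$$

*Proof.* By (2.1), $B(0,\mu)=[z]$, where $z\in\mathcal W$ satisfies $a(z,v)=\langle\mu,[v]\rangle$ for all $v\in\mathcal W$. The choice $v=E\varphi$ gives $\langle\mu,\varphi\rangle=a(z,E\varphi)$ for all $\varphi\in\mathcal V$, so $\|\mu\|^2_{\mathcal V^*}\le C\,a(z,z)$. The choice $v=z$ gives $a(z,z)=\langle\mu,B(0,\mu)\rangle\le\|B^*\mu\|_{\mathcal U^*}\|\mu\|_{\mathcal V^*}$. ∎

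### 3.2. Optimality of the limit.

The following statement is [4, Proposition 3.6], with norm convergence of the multipliers in place of weak convergence.

**Theorem 3.2.** *Let $(x^k,\lambda^k)$ be iterates of Algorithm 2.1, and assume that $x^k\to x^*=(u^*,g^*)$ in $\mathcal U$. Then $x^*$ is the unique solution of (2.2), and $(y(x^*),u^*)$ is the unique solution of (1.1). Moreover, $\lambda^k$ converges in the norm of $\mathcal V^*$ to the associated multiplier, that is, to the unique $\lambda^*\in\mathcal V^*$ with*

$$
\widehat{\mathcal J}'(x^*)+B^*\lambda^*=0. \tag{3.2}
$$

*Proof.* *Step 1: $\omega^k\to0$.* By induction, $\rho^k\ge\rho^0>1$ and $\omega^k<1$, so both kinds of step give $\omega^{k+1}\le1/\rho^{k+1}$. If there are infinitely many penalty steps, this bound tends to zero. Otherwise, $\omega^{k+1}\le\omega^k/\rho^0$ for all large $k$.

*Step 2: the trial multipliers converge.* By (2.3), $\|\widehat{\mathcal J}'(x^k)+B^*\mu^k\|_{\mathcal U^*}\le\omega^k$. Since $\widehat{\mathcal J}'$ is continuous, $B^*\mu^k\to-\widehat{\mathcal J}'(x^*)$ in $\mathcal U^*$. Applying (3.1) to $\mu^k-\mu^l$ shows that $(\mu^k)$ is a Cauchy sequence in $\mathcal V^*$. Its limit $\lambda^*$ solves (3.2), and it is the only solution by (3.1).

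*Step 3: $\lambda^k\to\lambda^*$ and $c(x^*)=0$.* The definition of $\mu^k$ gives

$$
\rho^k\|c(x^k)\|_\Gamma^2=\langle\mu^k-\lambda^k,c(x^k)\rangle, \tag{3.3}
$$

and $c(x^k)\to c(x^*)$ in $\mathcal V$. Suppose that all steps from some index on are penalty steps. Then $\lambda^k$ is eventually constant, so the right side of (3.3) is bounded. But for large $k$ the left side exceeds $\rho^k\eta^k=(\rho^k)^{1/2}$, which tends to infinity, a contradiction.

There are thus infinitely many multiplier steps. For large $k$ we have $\lambda^k=\mu^{j(k)}$, where $j(k)$ is the last multiplier step before $k$, and $j(k)\to\infty$. Hence $\lambda^k\to\lambda^*$. The right side of (3.3) now tends to zero, and $\rho^k>1$ gives $c(x^*)=0$.

*Step 4: optimality.* Let $x=(u,g)$ be feasible. Then $B(x-x^*)=c(x)-c(x^*)=0$, so $\widehat{\mathcal J}'(x^*)(x-x^*)=0$ by (3.2). Expanding the quadratic cost gives

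$$
\widehat{\mathcal J}(x)-\widehat{\mathcal J}(x^*)=\tfrac12\|y(x)-y(x^*)\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u-u^*\|_{L^2(\Omega)}^2 .
$$

Since $x\mapsto(y(x),u)$ is a cost-preserving bijection between the two feasible sets, $x^*$ and $(y(x^*),u^*)$ are the unique minimizers of (2.2) and (1.1). ∎

The proof is complete, and it does not depend on the remarks below.

**Remark 3.3** (The intermediate results of [4]). By (3.1), the bounded bilinear form $(g,\mu)\mapsto\langle\mu,B(0,g)\rangle$ is coercive on $\mathcal V^*$. By the Lax–Milgram lemma, $B(0,g)=\varphi$ has a unique solution $g$ for every $\varphi\in\mathcal V$. In particular $B$ is surjective, which is [4, Theorem 3.2]. Our Theorem 3.2 also gives $c(x^*)=0$ and $\widehat{\mathcal J}'(x^k)+B^*\lambda^k\to0$, which is the asymptotic KKT property of [4, Proposition 3.5].

**Remark 3.4** (The multiplier as a flux). Given $x=(u,g)\in\mathcal U$ and $\mu\in\mathcal V^*$, define $p\in\mathcal W$ by

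$$
a(p,v)=(y_{\rm target}-y(x),v)-\langle\mu,[v]\rangle\qquad\forall v\in\mathcal W,
$$

with the sign convention of [4, (3.5)]. Take for $v$ the change of the state caused by an increment $(\delta u,\delta g)$. Then (2.1) gives

$$
\big(\widehat{\mathcal J}'(x)+B^*\mu\big)(\delta u,\delta g)=(\alpha u-p,\delta u)-\langle\delta g,[p]\rangle .
$$

Hence $\widehat{\mathcal J}'(x)+B^*\mu=0$ implies

$$
p=\alpha u\in H_0^1(\Omega),\qquad-\Delta p=y_{\rm target}-y(x)\ \text{ in }\Omega,\qquad\mu=-\partial_{\mathbf n_1}p\ \text{ on }\Gamma. \tag{3.4}
$$

Thus $\lambda^*$ is, up to sign, the normal derivative of the adjoint state of (1.1), as observed in [4, Remark 3.7].

**Remark 3.5** (More than two subdomains). Let a rectangle be cut into finitely many vertical strips $\Omega_j$, as in the experiments of [4], and let $\Gamma_j$ separate $\Omega_j$ from $\Omega_{j+1}$. Put $\mathcal V=\prod_jH^{1/2}_{00}(\Gamma_j)$. Then (P) and (T) still hold. The jump on each $\Gamma_j$ is bounded, as one sees with a cutoff in the horizontal variable. To define $E\varphi$ in $\Omega_j$, lift the extension by zero of $\varphi_j$ to $\partial\Omega_j$, and take zero in the last strip.

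In the algorithm of [4], each interface has its own $\lambda_j^k,\rho_j^k,\omega_j^k,\eta_j^k$, updated by the rules above, and the inner tolerance is $\max_j\omega_j^k$. Lemma 3.1 and Steps 2 and 4 are unchanged, while Steps 1 and 3 apply to each interface separately. Theorem 3.2 therefore holds for these decompositions, as anticipated in [4, Remark 3.8].

**Remark 3.6** (The inner problem). The point $x^k$ in Algorithm 2.1 can always be found. The linear part of $x\mapsto\partial_x\widehat{\mathcal J}^+(x;\lambda,\rho)$ is symmetric. Its quadratic form is at least $\|\delta y\|^2_{L^2(\Omega)}+\alpha\|\delta u\|^2_{L^2(\Omega)}$, where $\delta y$ is the change of the state, and by (2.1) this is positive unless $(\delta u,\delta g)=0$. The linear part is therefore injective and has dense range, so every positive tolerance can be met.

We have not used [4, Theorem 3.1], which asserts that an exact minimizer exists for every $\lambda\in\mathcal V^*$. That assertion in fact needs a restriction on $\lambda$. At an exact minimizer, (3.4) holds with $\mu=\lambda+\rho c(x)$, and interior elliptic regularity gives $p\in H^2_{\rm loc}(\Omega)$. For a rectangle cut into two strips, it follows that $\lambda=-\partial_{\mathbf n_1}p-\rho c(x)\in H^{1/2}_{\rm loc}(\Gamma)$, which fails when $\lambda$ is a step function with a jump.

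## 4. Conclusions.

The optimality theorem of [4] follows from the energy estimate (3.1) and the identity (3.3), which also show that the multipliers converge in norm. As in [4], the convergence of the controls is a hypothesis, and we do not treat cross points or subdomains without a Dirichlet boundary.
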